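\documentclass[a4paper,UKenglish,cleveref]{lipics-v2021}
\usepackage{amsmath,amssymb}
\nolinenumbers
\hideLIPIcs

\title{Symbolic Temporal Explorability Games are EXPSPACE-complete}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Representations of games and their complexity}
\keywords{Temporal graphs, explorability, reachability, Presburger arithmetic}

\newcommand{\N}{\mathbb{N}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\newcommand{\ModPH}{\mathsf{ModPH}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\nand}{\mathrm{nand}}

\begin{document}
\maketitle

\begin{abstract}
In a symbolic temporal graph, existential Presburger formulae specify when each edge can be used. Austin, Bose, Mazzocchi and Totzke proved that one-player reachability games on such graphs are $\PSPACE$-hard, and conjectured that two-player explorability and generalized reachability games are in $\PSPACE$.

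We prove that reachability, explorability and generalized reachability games on symbolic temporal graphs are all $\EXPSPACE$-complete, for one player and for two. The lower bound holds on seven vertices, even if no player ever has a choice. This refutes the conjecture and corrects the published upper bounds, which take the period of the graph to be at most exponential. For graphs whose period is at most exponential, we prove the conjecture.

We also show that one-player explorability is $\EXPSPACE$-complete with a single time-dependent edge. One-player reachability is $\NP$-complete with one such edge and $\EXPSPACE$-complete with two.
\end{abstract}

\section{Introduction}

Games on graphs model a system that must achieve a goal whatever its environment does. A token travels along the edges, each vertex belongs to the player who moves from it, and the resulting path decides the winner. To solve a game is to find out whether the first player can force a win.

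In a temporal graph every move takes one unit of time, and an edge can only be used at prescribed times. We consider the \emph{symbolic} representation, in which these times are defined by a formula of existential Presburger arithmetic ($\exists$PA). The goal of Player~1 is to visit a target (\emph{reachability}), every vertex (\emph{explorability}), or each of several target sets (\emph{generalized reachability}).

The main theorem of Austin, Bose, Mazzocchi and Totzke \cite[Theorem~9]{ABMT25} says that such games are $\PSPACE$-hard even without an opponent. In this paper we raise the bound to $\EXPSPACE$ and give a matching algorithm.

\medskip
Two examples show where the extra power comes from. First, consider an edge that is available when the current time has a divisor $q$ with $2\le q<2^m$. Multiplication by an $m$-bit variable can be spelled out bit by bit, so this is an $\exists$PA condition of size polynomial in $m$. Its least period is the product of all primes below $2^m$, which is doubly exponential in $m$. Through its residues, the current time thus holds exponentially many bits that short formulae can read, although only a few at once.

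Second, a token on a few vertices can combine such readings. Let $a,b$ be permutations of the vertices and let $P,Q$ be two tests. In four steps, apply $a$ if $P$ holds, $b$ if $Q$ holds, $a^{-1}$ if $P$ holds, and $b^{-1}$ if $Q$ holds. The net effect is the commutator of $a$ and $b$ if both tests succeed, and the identity otherwise. This is the idea behind Barrington's theorem \cite{Bar89}. We use it on two time scales. Within a block of exponentially many steps, the token evaluates a polynomial-space function of the residues of the block's number. Across doubly exponentially many blocks, it simulates an exponential-space machine.

\subparagraph{Related Work}
Generalized reachability games on static graphs are $\PSPACE$-complete \cite{FH12}. Austin, Bose and Totzke \cite{ABT24} showed that two-player reachability and parity games are $\PSPACE$-complete on succinct temporal graphs whose horizon, respectively period, is a number given in binary. Our algorithm applies their backward computation of winning sets recursively.

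The closest work is \cite{ABMT25}. Besides the lower bound above, it proves hardness for each level of the polynomial hierarchy with a number of temporal edges that grows with the level (Corollary~10 there). It also states the upper bounds in \cref{fig:overview} (Theorem~13 and Corollary~14), and conjectures that $\PSPACE$ suffices in all cases. These upper bounds rest on the assertion that symbolic temporal graphs have at most exponential period. That assertion is incorrect: Haase \cite{Haa14} showed that the tight bound on periods of $\exists$PA-definable sets is doubly exponential. Our results show that the statements themselves need the restriction. For unrestricted formulae, the $\PSPACE$ upper bounds are false by the space hierarchy theorem, and the $\EXP$ upper bounds are false unless $\EXP=\EXPSPACE$. The lower bounds of \cite{ABMT25}, and its results on static and explicit graphs, are not affected.

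Our lower bound builds on known techniques. Writing a space-bounded computation as a long product of permutations, known as \emph{serialization}, is due to Cai and Furst \cite{CF91} and Hertrampf et al.~\cite{HLSVW93}. G\"oller and Lohrey \cite{GL10} combined it with Chinese remainder representations. This combination has given $\EXPSPACE$ lower bounds for branching-time model checking of succinct one-counter automata \cite{GHOW10} and for parametric timed automata \cite{GH21}. Those reductions inspect a stored number with the help of branching, counter updates or clock resets. Our main construction has none of these, and uses a second serialization in their place.

\begin{figure}[t]
\centering\small
\begin{tabular}{|c|l|c|c|c|}
\hline
Players & Objective & Stated in \cite{ABMT25} & Unrestricted & Exponential period\\
 & & & (\cref{cor:all}) & (\cref{thm:pspace})\\
\hline
One & Reachability & $\PSPACE$ & \textbf{EXPSPACE} & $\PSPACE$\\
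 & Explorability & $\PSPACE$ & \textbf{EXPSPACE} & $\PSPACE$\\
 & Gen.\ Reach & $\PSPACE$ & \textbf{EXPSPACE} & $\PSPACE$\\
\hline
Two & Reachability & $\PSPACE$ & \textbf{EXPSPACE} & $\PSPACE$\\
 & Explorability & $\PSPACE$-hard, in $\EXP$ & \textbf{EXPSPACE} & \textbf{PSPACE}\\
 & Gen.\ Reach & $\PSPACE$-hard, in $\EXP$ & \textbf{EXPSPACE} & \textbf{PSPACE}\\
\hline
\end{tabular}
\caption{Complexity of games on symbolic temporal graphs. A class on its own indicates completeness. Bold entries are contributed by this paper.}
\label{fig:overview}
\end{figure}

\subparagraph{Contributions}
We determine the complexity of all three objectives under the symbolic representation.
\begin{enumerate}
\item With one or two players, they are $\EXPSPACE$-complete. Hardness holds on seven vertices, where at each time the available edges form a permutation (\cref{thm:hard,cor:all}).
\item If the period is at most exponential, and in particular if the horizon is finite, they are $\PSPACE$-complete (\cref{thm:pspace}). So the conjecture of \cite{ABMT25} holds under the period bound assumed there.
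\item One-player explorability is $\EXPSPACE$-complete with one temporal edge. One-player reachability is $\EXPSPACE$-complete with two, and $\NP$-complete with one. Both $\EXPSPACE$ lower bounds hold on fixed underlying graphs (\cref{thm:edges,thm:oneedge}).
\item One-player reachability on six vertices is not $\EXPSPACE$-hard unless $\EXPSPACE=\EXP^{\ModPH}$, where $\ModPH$ is the polynomial hierarchy with modular counting (\cref{thm:six}).
\end{enumerate}

\section{Notations}

We write $[P]$ for the truth value, $0$ or $1$, of a statement $P$. Exponential means $2^{\poly(n)}$, and hardness refers to polynomial-time many-one reductions. Permutations are composed from left to right. The group of even permutations of $\{1,\dots,m\}$ is $A_m$; its elements fix all larger numbers.

\begin{definition}[Temporal graphs]
A \emph{temporal graph} $G=(V,E)$ has a finite vertex set $V$ and, for all $u,v\in V$, a set $E(u,v)\subseteq\N$ of times. If $\theta\in E(u,v)$, then $v$ is a \emph{$\theta$-successor} of $u$. The graph has \emph{period} $p\ge1$ with \emph{threshold} $b$ if $\theta\in E(u,v)\Leftrightarrow\theta+p\in E(u,v)$ for all $u,v$ and all $\theta\ge b$. It has \emph{finite horizon} if every $E(u,v)$ is finite.
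\end{definition}

In a \emph{symbolic} temporal graph, $E(u,v)$ is given by an existential formula $\Phi_{u,v}(\theta)$ over $(\N,0,1,+,<)$. We allow constant coefficients in binary, since repeated doubling removes them at polynomial cost. An edge is \emph{static} if its formula is $\mathit{true}$, absent if its formula is $\mathit{false}$, and \emph{temporal} otherwise. Deciding $\exists$PA sentences is $\NP$-complete (see \cite{Haa18}). Hence $\theta\in E(u,v)$ can be tested in space polynomial in the size of $\Phi_{u,v}$ and the bit length of $\theta$.

\begin{definition}[Games]
A \emph{game} consists of a temporal graph, a partition $V=V_1\uplus V_2$, an initial vertex and target sets $F_1,\dots,F_k\subseteq V$. The token is on the initial vertex at time $0$. If it is on $u\in V_i$ at time $\theta$, Player~$i$ picks a $\theta$-successor of $u$ as its position at time $\theta+1$. The play ends if there is none. Player~1 wins a play, finite or infinite, if it visits every $F_i$. \emph{Solving} the game means deciding whether she has a strategy that wins against all choices of Player~2.
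\end{definition}

This is a \emph{generalized reachability} game. It is a \emph{reachability} game if $k=1$, an \emph{explorability} game if the targets are all the singletons, and a \emph{one-player} game if $V_2=\emptyset$.

We need the following known description of $\exists$PA-definable sets (cf.\ \cite{Haa14}).

\begin{lemma}\label{lem:progressions}
Given a symbolic temporal graph of size $n$, one can write, in exponential time, each $E(u,v)$ as a union of sets $a+d\N$ with $0\le a,d\le B$, where $B=2^{\poly(n)}$. In particular, the graph has period $B!$ with threshold $B+1$.
\end{lemma}
\begin{proof}
Using disjunctive normal form and slack variables, turn each formula into exponentially many systems of linear equations over $\N$, each of polynomial size. The solutions of a system are the sums of one minimal solution and any number of minimal non-zero solutions of the homogeneous system. All these minimal vectors have entries at most some $\beta=2^{\poly(n)}$ \cite{Pot91}, so exhaustive search finds them in exponential time.

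Projecting to the time coordinate gives sets $b+p_1\N+\dots+p_m\N$ with $b\le\beta$ and distinct $p_i\in[1,\beta]$. If $m=0$, this is $b+0\N$. Otherwise every member can be written so that the coefficients of $p_2,\dots,p_m$ are less than $p_1$. The set is then the union of $a+p_1\N$ over its members $a\le B:=\beta+\beta^3$, and these are found by dynamic programming.
\end{proof}

\section{Unrestricted Symbolic Temporal Graphs}

The lower bound takes three lemmas. The first is a form of serialization \cite{CF91,HLSVW93}. We prove it in full because we use it twice, once for a machine with an oracle. For a binary relation $\to$, we write $\to^m$ for its $m$-fold composition.

\begin{lemma}\label{lem:serial}
Let $\Gamma$ be $A_5$ or $A_6$, let $s\ge2$ and $N=4s^2$. For all $C,D\in\{0,1\}^s$ and $g\in\Gamma$ there are $X_z,Y_z\in\{0,1\}^s$ and $g_z,h_z\in\Gamma$, for $0\le z<2^N$, such that every binary relation $\to$ on $\{0,1\}^s$ satisfies
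\[
\prod_{z=0}^{2^N-1} \Bigl(g_z^{[X_z\to Y_z]}\,h_z\Bigr) \;=\; g^{[C\to^{2^s}D]}.
\]
Given $s$, $g$ and read access to the bits of $C$, $D$ and $z$, one can compute $g_z$, $h_z$ and any bit of $X_z$ or $Y_z$ in space $O(\log s)$.
\end{lemma}
\begin{proof}
Let $d=2s^2$. Cut a string $y\in\{0,1\}^d$ into $s$ pieces of length $2s$. Let $Z_i\in\{0,1\}^s$ consist of the bits at odd positions of the $i$th piece, and let $\beta_i$ be the last bit of that piece. Start with the pair $(C,D)$. For $i=1,\dots,s$, replace its first component by $Z_i$ if $\beta_i=1$, and its second component by $Z_i$ otherwise. Call the final pair $(X(y),Y(y))$. A path of length $2m$ exists exactly if there is a midpoint for which both halves of length $m$ exist. Applying this $s$ times gives
\[
C\to^{2^s}D\iff \exists y_1\forall y_2\cdots\exists y_{d-1}\forall y_d:\ X(y)\to Y(y).
\]
Since $\nand(\nand(t_1,t_2),\nand(t_3,t_4))=(t_1\land t_2)\lor(t_3\land t_4)$, the right-hand side is the value of the complete binary tree of NAND gates of depth $d$ whose leaf $y$ has value $[X(y)\to Y(y)]$.

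For $m\ge5$, every element of $A_m$ is a commutator of two elements of $A_m$ \cite{Ore51}. So for each $f\in\Gamma$ we can fix $a,b\in\Gamma$ with $aba^{-1}b^{-1}=f^{-1}$. For all $t_0,t_1\in\{0,1\}$ and $h\in\Gamma$,
\[
f^{\nand(t_0,t_1)}h=a^{t_0}\,b^{t_1}\,(a^{-1})^{t_0}\,(b^{-1})^{t_1}fh .
\]
For a node $\nu$ of the tree with value $t$, let the triple $(\nu,f,h)$ stand for $f^th$. If $\nu$ has children $\nu0$ and $\nu1$, we may therefore replace this triple by the sequence
\[
(\nu0,a,\id),\quad(\nu1,b,\id),\quad(\nu0,a^{-1},\id),\quad(\nu1,b^{-1},fh)
\]
without changing the product. Starting from $(\text{root},g,\id)$, we obtain $4^d=2^N$ triples after $d$ rounds. If triple number $z$ is $(y,g_z,h_z)$, put $X_z=X(y)$ and $Y_z=Y(y)$. This gives the claimed identity.

The $d$ digits of $z$ in base $4$ say which of the four triples is taken in each round. Hence a fixed finite automaton computes $(g_z,h_z)$ from these digits, and $y$ is the sequence of their parities. Finally, $X(y)$ is $Z_i$ for the last $i$ with $\beta_i=1$, or $C$ if there is no such $i$, and symmetrically for $Y(y)$. Any of their bits can be located with a constant number of counters of $O(\log s)$ bits.
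\end{proof}

Edge formulae will access a large number only through its residues. A \emph{residue machine} is a deterministic Turing machine that has an ordinary input and a hidden number $x\in\N$. It may write numbers $0\le r<q$ in binary on its work tape and ask whether $x\bmod q=r$. Queries count towards its space, and space bounds must hold for all $x$.

The next lemma compiles a residue machine into a temporal graph. A \emph{permutation schedule} is a temporal graph with a permutation $\lambda(\theta)$ of $V$ for each time $\theta$, such that the only $\theta$-successor of a vertex is its image under $\lambda(\theta)$. It has exactly one play from each vertex, and that play is infinite.

\begin{lemma}\label{lem:compile}
Fix a residue machine that, on input $w$ and hidden number $x$, uses space $\poly(|w|)$ and halts with an output $\rho_w(x)\in A_6$. From $w$ one can compute in polynomial time a number $K>7$ and a symbolic permutation schedule on $\{1,\dots,7\}$ such that, for every $x\in\N$,
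\begin{enumerate}
\item $\lambda(Kx+j)=(1\,2\,3\,4\,5\,6)$ for $0\le j<6$;
\item $\lambda(Kx+6),\dots,\lambda(Kx+K-2)$ lie in $A_6$ and have product $\rho_w(x)$;
\item $\lambda(Kx+K-1)=(6\,7)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Encode the configurations on input $w$ by bit strings of length $s=\poly(|w|)$. Let $C$ be the initial one. We may assume that for each output $g$ there is a unique final configuration $D_g$, which is its own successor. Let $\to_x$ be the successor relation when the hidden number is $x$. Then $C\to_x^{2^s}D_g$ holds exactly for $g=\rho_w(x)$.

Apply \cref{lem:serial} to $C$, $D_g$ and $g$ for each of the $360$ elements $g\in A_6$, and concatenate the sequences in a fixed order. For the relation $\to_x$, the product of all factors is $\rho_w(x)$. Put $K=7+360\cdot2^{4s^2}$ and use these factors as the permutations in item~2. Items~1 and~3 define the other permutations.

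It remains to define the edges in $\exists$PA. The tuple $(X_z,Y_z,g_z,h_z)$ used at position $j$ of a block does not depend on $x$. Moreover, $X_z\to_xY_z$ depends on $x$ only through the answer to the query made in $X_z$, if there is one. So from $w$ and $j<K$ we can compute, in polynomial time, numbers $r<q$ and permutations $\lambda^0,\lambda^1$ with
\[
\lambda(Kx+j)=\lambda^{[x\bmod q\,=\,r]}\qquad\text{for all }x.
\]
Where no well-formed query is made, take $q=1$, $r=0$ and $\lambda^0=\lambda^1$.

Construct in polynomial time a Boolean circuit for this map, with $w$ fixed. Its inputs are the bits $j_i$ of $j$. Its outputs are the bits $q_i$ of $q$, the bits $r_i$ of $r$, and the entries $\lambda^0_{uv},\lambda^1_{uv}$ of the two permutation matrices. Introduce a variable for each input and each gate. A quantifier-free formula $\mathit{Circ}$ of polynomial size says that these variables are $0$ or $1$ and respect the gates. Let $j,q,r$ abbreviate the linear terms $\sum_i2^ij_i$, $\sum_i2^iq_i$ and $\sum_i2^ir_i$. Define $\Phi_{u,v}(\theta)$ by existentially quantifying all variables except $\theta$ in
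\begin{align*}
&\theta=Kx+j\ \land\ j<K\ \land\ \mathit{Circ}\\
{}\land{}\ &\textstyle\bigwedge_i\bigl((q_i=0\land y_i=0)\lor(q_i=1\land y_i=y)\bigr)\\
{}\land{}\ &\textstyle x=\sum_i2^iy_i+r'\ \land\ r'<q\\
{}\land{}\ &\bigl((r'=r\land\lambda^1_{uv}=1)\lor(r'\ne r\land\lambda^0_{uv}=1)\bigr).
\end{align*}
The first line determines $x$, $j$ and all gate values from $\theta$. The second makes $\sum_i2^iy_i$ equal to $qy$. The third then has exactly one solution, in which $r'=x\bmod q$. So the last line holds exactly if $\lambda(\theta)$ maps $u$ to $v$.
\end{proof}

To apply \cref{lem:serial} across blocks, we need a counter with exponentially many bits that can be read from the residues of $x$. We use the leading binary digits of the fractional part of $x/M$, where $M$ is a product of primes. The approximation argument is a standard one for Chinese remainder representations; see \cite{DL91,HAB02}.

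\begin{lemma}\label{lem:counter}
For $N\ge2$, let $M$ be the product of the first $N$ primes and let
\[
\kappa(x)=\bigl\lfloor 2^N(x\bmod M)/M\bigr\rfloor .
\]
The sequence $\kappa(0),\dots,\kappa(M-1)$ is non-decreasing, and its values are exactly $0,\dots,2^N-1$. Given $N$ and a bit position, a residue machine can compute that bit of $\kappa(x)$ in space $O(\log N)$.
\end{lemma}
\begin{proof}
Since $M>2^N$, the sequence grows in steps of at most $1$ from $0$ to $2^N-1$.

The first $N$ primes $p_1,\dots,p_N$ are at most $N^2$, so they can be enumerated in space $O(\log N)$. Let $0\le a_i<p_i$ satisfy $a_i\cdot(M/p_i)\equiv x\pmod{p_i}$. We can compute $a_i$ in the same space: obtain $x\bmod p_i$ by queries, multiply the other primes modulo $p_i$, and try all candidates. Put $S=\sum_ia_i/p_i$. By the Chinese remainder theorem, the integer $MS$ is congruent to $x$ modulo $M$. Therefore $\kappa(x)=\lfloor2^NS\rfloor\bmod2^N$.

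Let $\ell=4N^2$ and $U=N+\sum_i\lfloor2^\ell a_i/p_i\rfloor$. As $M\le N^{2N}$, we have
\[
0<2^{N-\ell}U-2^NS\le N2^{N-\ell}<1/M .
\]
The number $2^NS$ is an integer multiple of $1/M$, so $\lfloor2^{N-\ell}U\rfloor=\lfloor2^NS\rfloor$. Thus $\kappa(x)$ consists of the bits $\ell-N,\dots,\ell-1$ of $U$, where bit $0$ is least significant.

For $t<\ell$, bit $t$ of $\lfloor2^\ell a_i/p_i\rfloor$ is $1$ exactly if $(2^{\ell-t}a_i\bmod2p_i)\ge p_i$. Repeated doubling modulo $2p_i$ decides this in space $O(\log N)$. We now add the summands of $U$ column by column, starting with carry $N$ and recomputing each bit when it is needed. The carry never exceeds $N$, so space $O(\log N)$ suffices.
\end{proof}

\begin{theorem}\label{thm:hard}
One-player reachability and explorability games on symbolic temporal graphs are $\EXPSPACE$-hard to solve, even on permutation schedules with seven vertices.
\end{theorem}
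\begin{proof}
Let $L\in\EXPSPACE$, and fix a deterministic one-tape machine that decides $L$ in exponential space. For an input $w$, encode its configurations by bit strings of length $s=2^{\poly(|w|)}$, with a fixed number of bits per tape cell. Let $C$ be the initial configuration and $\to$ the successor relation. We may assume a unique accepting configuration $D$, which has a blank tape and is its own successor. Then $w\in L$ exactly if $C\to^{2^s}D$. Each bit of $C$ and $D$ is computable in space $\poly(|w|)$. Given read access to $X$ and $Y$, one can test $X\to Y$ in space $O(\log s)$.

Apply \cref{lem:serial} with $\Gamma=A_5$ and $g=(1\,2\,3)$. Let $N=4s^2$ and $\pi_z=g_z^{[X_z\to Y_z]}h_z$. Then
\[
\pi_0\pi_1\cdots\pi_{2^N-1}=(1\,2\,3)^{[w\in L]},
\]
and $\pi_z$ is computable in space $\poly(|w|)$ from $w$ and read access to $z$. Take $M$ and $\kappa$ from \cref{lem:counter} for this $N$, and define
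\[
\rho_w(x)=\begin{cases}
\id&\text{if }\kappa(x+1)=\kappa(x),\\
\pi_{\kappa(x)}&\text{if }\kappa(x+1)>\kappa(x),\\
\pi_{\kappa(x)}\cdot(2\,6\,5)&\text{if }\kappa(x+1)<\kappa(x).
\end{cases}
\]
A residue machine computes $\rho_w(x)\in A_6$ in space $\poly(|w|)$. Indeed, $\log N=\poly(|w|)$, and a query about $x+1$ translates into one about $x$. The machine compares $\kappa(x)$ with $\kappa(x+1)$ bit by bit and then evaluates $\pi_{\kappa(x)}$. It stores neither number, but calls \cref{lem:counter} whenever it needs a bit.

The function $\rho_w$ has period $M$. Its third case occurs exactly if $x\equiv-1\pmod M$, and otherwise $\rho_w(x)\in A_5$. For each $z<2^N$ there is exactly one $x<M$ with $\kappa(x)=z\ne\kappa(x+1)$, and this $x$ increases with $z$. Hence
\begin{equation}\label{eq:round}
\rho_w(0)\rho_w(1)\cdots\rho_w(M-1)=(1\,2\,3)^{[w\in L]}\cdot(2\,6\,5).
\end{equation}
This permutation maps $1$ to $6$ if $w\in L$, and fixes $1$ otherwise.

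Let $G_w$ be the permutation schedule that \cref{lem:compile} provides for $\rho_w$, and consider its unique play from vertex $1$. The first six steps visit $1,\dots,6$. So the play explores $G_w$ exactly if it reaches $7$.

In block $x$, the steps before the last one fix $7$ and have combined effect $\rho_w(x)$. The last step exchanges $6$ and $7$. By induction on $x<M-1$, the token is in $\{1,\dots,5\}$ just before the last step of block $x$, and that step does not move it. At time $KM-1$ the token is therefore on the image of $1$ under \eqref{eq:round}.

If $w\in L$, this image is $6$ and the token reaches $7$ at time $KM$. If $w\notin L$, the token is on $1$ at time $KM$ and has not visited $7$. As $\rho_w$ has period $M$, the same holds for each later sequence of $M$ blocks, and $7$ is never visited.
\end{proof}

We turn to the upper bound. A backward computation of winning sets, as in \cite{ABT24}, needs to remember only one time step at once. With $k$ targets there are $2^k$ winning sets per time step. We avoid storing them by recomputing them on demand, which will also give the $\PSPACE$ bound of the next section.

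\begin{theorem}\label{thm:upper}
Given a two-player symbolic generalized reachability game of size $n$, and a number $\Lambda$ such that its graph has a period $p$ with threshold $b$ where $b+p\le\Lambda$, one can solve the game in space polynomial in $n+\log\Lambda$.
\end{theorem}
\begin{proof}
Record in each position the current vertex, the indices of the targets met so far, and the time, where time $b+p$ is identified with $b$. This gives an equivalent static reachability game with at most $T=|V|\,2^k\Lambda$ positions. In such a game, if Player~1 wins then she can win within $T$ steps. It thus suffices to decide whether she can force a visit to all targets by time $T$.

For $I\subseteq\{1,\dots,k\}$ and $\theta\le T$, let $W(I,\theta)$ be the set of vertices from which, starting at time $\theta$, she can force that each $F_i$ with $i\in I$ is visited at some time in $[\theta,T]$. We need $W(\{1,\dots,k\},0)$. For $S\subseteq V$, let $\Pre_\theta(S)$ contain the vertices of $V_1$ with a $\theta$-successor in $S$, and the vertices of $V_2$ whose set of $\theta$-successors is a non-empty subset of $S$. Write $I_v=\{i\in I\mid v\notin F_i\}$. Then $W(\emptyset,\theta)=V$, and for $I\neq\emptyset$,
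\[
v\in W(I,\theta)\iff
\begin{cases}
v\in W(I_v,\theta)&\text{if }I_v\ne I,\\
\theta<T\text{ and }v\in\Pre_\theta(W(I,\theta+1))&\text{if }I_v=I.
\end{cases}
\]

To obtain $W(I,\theta)$, compute $W(I,\tau)$ for $\tau=T,T-1,\dots,\theta$, keeping only the current and the previous set. Whenever the first case asks for $W(I_v,\tau)$, compute it from scratch by a recursive call. Each call shrinks $I$, so at most $k+1$ calls are active at once. Each of them stores $O(|V|+k+\log T)$ bits. Edge tests at times up to $T$ take space polynomial in $n+\log T$, and $\log T=O(n+\log\Lambda)$.
\end{proof}

\begin{corollary}\label{cor:all}
On symbolic temporal graphs, reachability, explorability and generalized reachability games are $\EXPSPACE$-complete, both for one player and for two.
\end{corollary}
\begin{proof}
Hardness is \cref{thm:hard}. By \cref{lem:progressions}, we can apply \cref{thm:upper} with $\Lambda=B+1+B!$, which has exponentially many bits.
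\end{proof}

\section{Temporal Graphs with Exponential Period}

Fix a polynomial $P$ with non-negative integer coefficients. We say that a game of size $n$ has \emph{exponential period} if its graph has a period $p\le2^{P(n)}$, with any threshold. This is a promise on the input, and $p$ need not be given. It holds with $p=1$ for graphs of finite horizon. For suitable $P$, it also holds if the edges are defined by Boolean combinations of comparisons of $\theta$ with constants and congruences modulo constants, because the product of the moduli is a period.

\begin{theorem}\label{thm:pspace}
On symbolic temporal graphs with exponential period, reachability, explorability and generalized reachability games are $\PSPACE$-complete, both for one player and for two. Hardness holds with finite horizon, seven vertices, and at most one successor per vertex and time.
\end{theorem}
\begin{proof}
Let $p$ be a period with some threshold, and take $B$ from \cref{lem:progressions}. For $\theta>B$ and large $m$, the same edges are available at the four times $\theta$, $\theta+mB!$, $\theta+mB!+p$ and $\theta+p$. So $p$ is a period with threshold $B+1$. \Cref{thm:upper} with $\Lambda=B+1+2^{P(n)}$ gives the upper bound.

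For hardness, let $L\in\PSPACE$. Apply \cref{lem:compile} to $\rho_w(x)=(1\,6\,2)^{[w\in L]}$, which needs no queries, and add the conjunct $\theta<K$ to all edge formulae. The unique play from $1$ visits $1,\dots,6$. It reaches $7$, at time $K$, exactly if $w\in L$.
\end{proof}

\section{Temporal Graphs with Few Temporal Edges or Vertices}

We return to unrestricted periods and ask how small hard instances can be. We start with the number of temporal edges. Just after crossing a given edge the token is always on the same vertex, so its position cannot carry information. We store the information in the crossing time instead.

\begin{theorem}\label{thm:edges}
One-player symbolic explorability games with one temporal edge are $\EXPSPACE$-complete. So are one-player symbolic reachability games with two temporal edges. In both cases, hardness holds when everything except the formulae of the temporal edges is fixed.
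\end{theorem}
\begin{proof}
Membership follows from \cref{cor:all}. For hardness we simulate the schedule $G_w$ on $V=\{1,\dots,7\}$ from \cref{thm:hard}. Its play begins with the move from $1$ to $2$.

Fix a bijection $c\colon V\times V\times\{0,1\}\to\{2^i-1\mid0\le i<98\}$ with $c(1,2,0)=0$, and let $H=2^{100}$. A non-zero difference of two values of $c$ determines both values. Give a move from $u$ to $v$ at time $\theta$ the \emph{slot}
\[
t(\theta,u,v)=H(\theta+2)+c(u,v,\theta\bmod2).
\]
Let $A$ be the set of slots of the moves available in $G_w$. It has an $\exists$PA definition of polynomial size, namely a disjunction over $u$, $v$ and the parity of $\theta$. Define the set of \emph{gaps}
\[
\Delta=\{H+c(b,b',1-e)-c(a,b,e)\mid a,b,b'\in V,\ e\in\{0,1\}\}\subseteq[H/2,2H].
\]
Suppose that two slots differ by a gap:
\[
t(\theta',u',v')-t(\theta,u,v)=H+c(b,b',1-e)-c(a,b,e).
\]
All values of $c$ are below $H/4$, so $\theta'=\theta+1$. The differences of $c$-values on the two sides are then equal and non-zero. Thus
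\begin{equation}\label{eq:gap}
\theta'=\theta+1,\qquad(u,v)=(a,b),\qquad(u',v')=(b,b').
\end{equation}
In particular, the two moves are consecutive. Conversely, slots of consecutive moves differ by a gap.

Build a graph with vertices $d_0,\dots,d_{2H}$ and $o$, and initial vertex $d_{2H}$. Its static edges are $d_i\to d_{i-1}$ for $i\ge1$, and $o\to d_{\gamma-2}$ for $\gamma\in\Delta$. Its one temporal edge is $d_0\to o$, available at the times in $A$. After crossing this edge at time $t$, the token can next arrive at $d_0$ exactly at the times in $t+\Delta$.

Let $t_0,t_1,\dots$ be the slots of the moves in the play of $G_w$. The token first arrives at $d_0$ at time $2H=t_0$. By \eqref{eq:gap}, and since successors in $G_w$ are unique, $(t_i+\Delta)\cap A=\{t_{i+1}\}$. Hence the times in $A$ at which the token can be on $d_0$ are exactly the $t_i$. The crossing times of every play form a prefix of $t_0,t_1,\dots$, and Player~1 can make this prefix as long as she likes.

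\emph{Reachability.} Add a target $\top$ with a static self-loop. Add a second temporal edge $d_0\to\top$, available at the slots of those available moves of $G_w$ that end in $7$. These times belong to $A$. So $\top$ is reachable exactly if the play of $G_w$ reaches $7$.

\emph{Explorability.} Instead, let $\gamma^*=H+c(7,7,1)-c(7,7,0)$. Replace the edge $o\to d_{\gamma^*-2}$ by static edges $o\to m\to d_{\gamma^*-3}$ through a new vertex $m$. This preserves all travel times from $o$ to $d_0$. Add a vertex $\bot$ with static edges $o\to\bot$ and $\bot\to\bot$.

An exploring play must visit $m$ before $\bot$. It therefore crosses the temporal edge both before and after visiting $m$, at times that differ by $\gamma^*$. By \eqref{eq:gap}, the play of $G_w$ visits $7$. Conversely, suppose that the play of $G_w$ enters $7$. It does so at the end of a block and stays there for the next six steps. Hence $t_{i+1}-t_i=\gamma^*$ for some $i$. Player~1 crosses at times $t_0,\dots,t_{i+1}$ and then moves to $\bot$. This play visits all $d_j$ before time $t_0+1$, and later visits $o$, $m$ and $\bot$.
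\end{proof}

Without temporal edges, explorability is solvable in polynomial time \cite[Theorem~5]{ABMT25}. The next result shows that the number two for reachability is optimal as well.

\begin{theorem}\label{thm:oneedge}
One-player symbolic reachability games with one temporal edge are $\NP$-complete.
\end{theorem}
\begin{proof}
For hardness, label an edge from the initial vertex to the target by an $\exists$PA sentence, as in \cite[Theorem~11]{ABMT25}.

For membership, let $(u,v)$ be the temporal edge. If a path to the target crosses it several times, delete the part after the first crossing up to and including the last one. The rest of the path uses static edges only and stays valid. So Player~1 wins exactly if she wins using static edges alone, or else a static path leads from $v$ to the target and some static path from the initial vertex to $u$ has its length in $E(u,v)$. The set of lengths of the latter paths is the Parikh image of a unary finite automaton. An $\exists$PA formula $\Psi(\theta)$ for it is computable in polynomial time \cite{SSMH04}. It remains to decide $\exists\theta\,(\Psi(\theta)\land\Phi_{u,v}(\theta))$, which is in $\NP$.
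\end{proof}

Finally, we consider the number of vertices. Let $\ModPH$ be the closure of polynomial time under polynomially bounded existential, universal and modular counting quantifiers, the latter with constant moduli. Then $\EXP^{\ModPH}\subseteq\EXPSPACE$, and equality is not known to hold.

We use the following result of Hertrampf et al.~\cite{HLSVW93} on leaf languages. Let $\mathcal M$ be a fixed finite monoid in which every subsemigroup that is a group is solvable. If $f(y,x)\in\mathcal M$ is computable in polynomial time from a string $y$ and a binary number $x$, then deciding whether $\prod_{x<2^{|y|}}f(y,x)$ equals a given element is in $\ModPH$.

\begin{theorem}\label{thm:six}
One-player symbolic reachability games with at most six vertices can be solved in $\EXP^{\ModPH}$. Hence they are not $\EXPSPACE$-hard unless $\EXPSPACE=\EXP^{\ModPH}$.
\end{theorem}
\begin{proof}
By merging targets and adding isolated vertices, assume that $|V|=6$ and that there is a single target $\top$, whose only outgoing edge is a static self-loop. Compute the progressions of \cref{lem:progressions}. If $E(u,\top)$ is finite for all $u\ne\top$, it suffices to simulate $B+1$ steps, which takes exponential time.

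Otherwise we find $u\ne\top$, $a\le B$ and $1\le d\le B$ with $a+d\N\subseteq E(u,\top)$. At the times in $a+d\N$, being on $u$ is as good as being on $\top$. Let $Q=V\setminus\{u\}$. Let $I\subseteq Q$ be the set of vertices reachable at time $a$, with $u$ replaced by $\top$. Let $R_x\subseteq Q\times Q$ relate $v$ to the vertices reachable at time $a+d(x+1)$ from $v$ at time $a+dx$, again with $u$ replaced by $\top$. Write $SR$ for the image of a set $S$ under a relation $R$.

By the time bound in the proof of \cref{thm:upper}, if $2^N\ge12(B+1+B!)$ then Player~1 wins exactly if $\top\in IR_0R_1\cdots R_{2^N-1}$. Let the string $y$ list the progressions, $u$, and $a,d$ in unary, padded to an exponential length $N$ that satisfies this inequality. Then $R_x$ is computable in polynomial time from $y$ and $x$. All $R_x$ lie in the fixed monoid $\mathcal M$ of relations $R$ on the five-element set $Q$ with $\{\top\}R=\{\top\}$. It remains to show that every group $\Gamma$ in $\mathcal M$ is solvable.

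Let $e$ be the identity of $\Gamma$ and let $\mathcal S=\{Se\mid S\subseteq Q\}$. The group acts on $\mathcal S$ by union-preserving bijections. The action is faithful because $\{v\}g=(\{v\}e)g$ for all $v\in Q$ and $g\in\Gamma$. Call a non-empty member of $\mathcal S$ \emph{irreducible} if it is not a union of strictly smaller members. The group permutes the irreducible members. It does so faithfully, since they generate $\mathcal S$ under union. Each of them has the form $\{v\}e$, so there are at most five. One of them, $\{\top\}$, is fixed by all of $\Gamma$. Hence $\Gamma$ embeds into the symmetric group on four points, which is solvable.
\end{proof}

\section{Conclusion}

With edge availability given in $\exists$PA, reachability, explorability and generalized reachability games are $\EXPSPACE$-complete. They become $\PSPACE$-complete when the period is at most exponential. In both settings the complexity is the same for one and two players, and is already attained by a token that moves without choice on seven vertices.

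For one player and unrestricted periods, we also found the least number of temporal edges that gives $\EXPSPACE$-hardness: one for explorability and two for reachability. The fixed graphs in that reduction are very large, and we have not tried to shrink them. \Cref{thm:oneedge,thm:six} concern one-player reachability only. We leave open whether an opponent makes reachability $\EXPSPACE$-hard with a single temporal edge, or with fewer than seven vertices.

\begin{thebibliography}{99}

\bibitem{ABMT25}
P.~Austin, S.~Bose, N.~Mazzocchi, and P.~Totzke.
Temporal explorability games.
In \emph{CONCUR 2025}, LIPIcs 348, article 7. arXiv:2412.16328.

\bibitem{ABT24}
P.~Austin, S.~Bose, and P.~Totzke.
Parity games on temporal graphs.
In \emph{FoSSaCS 2024}. arXiv:2310.12701.

\bibitem{Bar89}
D.~A. Barrington.
Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$.
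\emph{J. Comput. Syst. Sci.}, 38(1):150--164, 1989.

\bibitem{CF91}
J.-Y. Cai and M.~Furst.
PSPACE survives constant-width bottlenecks.
\emph{Int. J. Found. Comput. Sci.}, 2(1):67--76, 1991.

\bibitem{DL91}
G.~I. Davida and B.~Litow.
Fast parallel arithmetic via modular representation.
\emph{SIAM J. Comput.}, 20(4):756--765, 1991.

\bibitem{FH12}
N.~Fijalkow and F.~Horn.
The surprizing complexity of generalized reachability games.
arXiv:1010.2420.

\bibitem{GHOW10}
S.~G\"oller, C.~Haase, J.~Ouaknine, and J.~Worrell.
Model checking succinct and parametric one-counter automata.
In \emph{ICALP 2010}.

\bibitem{GH21}
S.~G\"oller and M.~Hilaire.
Reachability in two-parametric timed automata with one parameter is EXPSPACE-complete.
In \emph{STACS 2021}. arXiv:2011.07091.

\bibitem{GL10}
S.~G\"oller and M.~Lohrey.
Branching-time model checking of one-counter processes.
In \emph{STACS 2010}. arXiv:0912.4117.

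\bibitem{Haa14}
C.~Haase.
Subclasses of Presburger arithmetic and the weak EXP hierarchy.
In \emph{CSL-LICS 2014}. arXiv:1401.5266.

\bibitem{Haa18}
C.~Haase.
A survival guide to Presburger arithmetic.
\emph{ACM SIGLOG News}, 5(3):67--82, 2018.

\bibitem{HLSVW93}
U.~Hertrampf, C.~Lautemann, T.~Schwentick, H.~Vollmer, and K.~W. Wagner.
On the power of polynomial time bit-reductions.
In \emph{Structure in Complexity Theory}, pages 200--207, 1993.

\bibitem{HAB02}
W.~Hesse, E.~Allender, and D.~A.~M. Barrington.
Uniform constant-depth threshold circuits for division and iterated multiplication.
\emph{J. Comput. Syst. Sci.}, 65(4):695--716, 2002.

\bibitem{Ore51}
O.~Ore.
Some remarks on commutators.
\emph{Proc. Amer. Math. Soc.}, 2:307--314, 1951.

\bibitem{Pot91}
L.~Pottier.
Minimal solutions of linear Diophantine systems: bounds and algorithms.
In \emph{RTA 1991}, pages 162--173.

\bibitem{SSMH04}
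H.~Seidl, T.~Schwentick, A.~Muscholl, and P.~Habermehl.
Counting in trees for free.
In \emph{ICALP 2004}, pages 1136--1149.

\end{thebibliography}
\end{document}
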